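# A Short Proof of the Cogill–Lall Bounds on Average Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of a theorem of Cogill and Lall on Markov chains with general state spaces. The theorem concerns a test function $h$ for which the drift of $|h|^{1+\epsilon}$ is bounded above for some $\epsilon>0$. It states that the long-run average cost lies between the infimum and the supremum of the one-step cost plus the drift of $h$.

We observe that adding an arbitrarily small positive multiple of $|h|^{1+\epsilon}$ to $h$ makes it bounded below, while raising its drift by at most an arbitrarily small constant. A single telescoping sum then proves the theorem, with no estimate of how fast $h$ grows along the chain.

The same argument applies to controlled chains. As an example, we rederive the Cogill–Lall suboptimality bound for non-idling policies in a single-server multiclass queue with geometric service times and load less than one.

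## 1 Introduction

A standard way to bound the average cost of a Markov chain is to find a function $h$ and a constant $\beta$ such that
$$c(x)+E[h(X_{t+1})\mid X_t=x]-h(x)\le\beta$$
in every state. Summing over $t$ periods bounds the expected total cost by $t\beta+h(X_0)-E[h(X_t)]$. If $h$ is bounded below, the last term is harmless and the average cost is at most $\beta$. Otherwise this conclusion can fail. Lower bounds have the same difficulty when $h$ is not bounded above, which is the usual situation in queueing models.

The main result of Cogill and Lall [2, Theorem 1] is that both bounds hold whenever $|h|^{1+\epsilon}$ has drift bounded above. Their proof shows that $E[h(X_t)]/t\to0$. Here we change the test function instead, so that this limit is never needed. Our proof has the same hypotheses and conclusions as theirs. It uses only the Markov property and the fact that $a+\delta|a|^{1+\epsilon}$ is bounded below on the real line for each $\delta>0$.

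### 1.1 Prior Work

For finite state spaces, bounds of this type go back to Odoni [9]. For nonnegative costs and test functions, the upper bound follows from the comparison theorem of Meyn and Tweedie [8, Theorem 14.2.2]. A version for test functions bounded below appears in [3, Lemma 1]. The telescoping step in our proof is this classical argument, which we write out in full.

The closest work is the original proof in [2], which is the only earlier proof of the full theorem that we know. Once its symmetric halves are merged, it has four steps:

1. The relevant expectations are shown to be finite.
2. The drift inequality for $h$ is telescoped.
3. The drift inequality for $|h|^{1+\epsilon}$ is telescoped, giving a growth rate for the moment of order $1+\epsilon$.
4. Jensen's inequality and an estimate of the resulting root turn this rate into $E|h(X_t)|=o(t)$.

Our proof keeps the first two steps, applied to a perturbed function, and dispenses with the last two.

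Recent work of Kordabad, Majumdar, Sathiyanarayana and Soudjani [6] on countable chains also proceeds through the growth of $E[h(X_t)]$. Their Theorem 1 assumes a one-sided sublinear growth condition. Their Theorem 2 derives that condition from a different kind of certificate, using a last-exit decomposition.

Adding a small multiple of a faster-growing function and then letting the multiple vanish is an old device, familiar from the Phragmén–Lindelöf principle [10]. In approximate dynamic programming, de Farias and Van Roy [4] shift a function by a multiple of a Lyapunov function to make it satisfy a Bellman inequality. Our contribution is the observation that such a shift reduces the whole of [2, Theorem 1] to the classical case. We have not seen this reduction elsewhere.

The queueing example rests on work conservation [5]. The use of quadratic test functions to obtain such conservation laws is well established [1, 7].

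### 1.2 Preliminaries

Let $(X_0,X_1,\dots)$ be a time-homogeneous Markov chain on a measurable space $\mathcal X$, and let $E_x$ denote expectation given $X_0=x$. All functions on $\mathcal X$ are measurable and real valued. The cost $c$ may be unbounded in both directions. The *drift* of a function $f$ is
$$\Delta f(x)=E_x[f(X_1)]-f(x).$$
If $f(X_k)$ and $f(X_{k+1})$ are integrable, then by the Markov property so is $\Delta f(X_k)$, and
$$E_x[\Delta f(X_k)]=E_x[f(X_{k+1})]-E_x[f(X_k)].\tag{1}$$

## 2 Bounds on Average Cost

We first prove the theorem for a fixed chain. We then record what the same proof gives for controlled chains.

### 2.1 Chains Without Control

**Theorem 1** (Cogill and Lall [2]). *Let $h:\mathcal X\to\mathbb R$ satisfy $\sup_x\Delta(|h|^{1+\epsilon})(x)<\infty$ for some $\epsilon>0$, and set*
$$\beta_u=\sup_{x\in\mathcal X}\{c(x)+\Delta h(x)\},\qquad \beta_l=\inf_{x\in\mathcal X}\{c(x)+\Delta h(x)\}.$$
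*Then, for every $x\in\mathcal X$,*
$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}E_x[c(X_k)]\le\beta_u,\qquad \liminf_{t\to\infty}\frac1t\sum_{k=0}^{t-1}E_x[c(X_k)]\ge\beta_l.$$

A bound whose constant is infinite asserts nothing. If either constant is finite, the proof shows that the sums are well defined, possibly with an infinite value.

**Proof.** Write $V=|h|^{1+\epsilon}$ and choose $M>0$ with $\Delta V\le M$. By induction each $V(X_k)$ is integrable, and so is each $h(X_k)$, since $|h|\le1+V$.

Suppose $\beta_u<\infty$. Fix $\delta>0$ and let
$$g=h+\delta V.$$
The function $a\mapsto a+\delta|a|^{1+\epsilon}$ is bounded below on $\mathbb R$, so $\inf g>-\infty$. Also
$$c\le\beta_u-\Delta h\le\beta_u+\delta M-\Delta g.$$
At $X_k$ the right side is integrable, so $E_x[c(X_k)]$ exists in $[-\infty,\infty)$. Taking expectations and summing with (1) gives
$$\frac1t\sum_{k=0}^{t-1}E_x[c(X_k)]\le\beta_u+\delta M+\frac{g(x)-\inf g}{t}.\tag{2}$$
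Letting $t\to\infty$ and then $\delta\to0$ proves the upper bound. The lower bound is the upper bound for $(-c,-h)$. ■

The shorter argument loses nothing over a finite horizon. Given $t$ and $x$, put $R=(V(x)+tM)^{1/(1+\epsilon)}$ and $\delta=1/((1+\epsilon)R^\epsilon)$. The minimum of $a+\delta|a|^{1+\epsilon}$ is then $-\epsilon R/(1+\epsilon)$, and (2) gives
$$\sum_{k=0}^{t-1}E_x[c(X_k)]\le t\beta_u+h(x)+\bigl(|h(x)|^{1+\epsilon}+tM\bigr)^{1/(1+\epsilon)}.$$
This is the estimate that Jensen's inequality yields in [2].

### 2.2 Chains With Control

Now let $\mathcal U$ be a finite action set, $p(\cdot,x,u)$ a transition kernel, and $c(x,u)$ a measurable cost. A *policy* may be randomized and may depend on the history. We require only that, given the history through the choice of $U_t$, the state $X_{t+1}$ has law $p(\cdot,X_t,U_t)$. The drift becomes
$$\Delta f(x,u)=\int f(x')\,p(dx',x,u)-f(x),$$
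and (1) holds under every policy with $\Delta f(X_k,U_k)$ on the left.

The proof of Theorem 1 used only one relation between $h$ and $V$. Say that a function $V\ge0$ *outgrows* $h$ if $|h|-\delta V$ is bounded above for every $\delta>0$. For example, $|h|^{1+\epsilon}$ outgrows $h$.

**Corollary 2.** *Suppose that $V$ outgrows $h$, and that $\Delta V$ is bounded above on a measurable set $\mathcal K\subseteq\mathcal X\times\mathcal U$. Let $\beta_u$ and $\beta_l$ be the supremum and infimum of $c+\Delta h$ over $\mathcal K$. If a policy started at $x$ keeps $(X_k,U_k)\in\mathcal K$ almost surely for all $k$, then*
$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}E_x[c(X_k,U_k)]\le\beta_u,\qquad \liminf_{t\to\infty}\frac1t\sum_{k=0}^{t-1}E_x[c(X_k,U_k)]\ge\beta_l,$$
*with the same convention for infinite constants as in Theorem 1.*

**Proof.** Let $\Delta V\le M$ on $\mathcal K$. Each $V(X_k)$ is integrable by induction, and so is $h(X_k)$, since $|h|-V$ is bounded above. For $\delta>0$, the function $g=h+\delta V$ is bounded below. If $\beta_u<\infty$, then $c\le\beta_u+\delta M-\Delta g$ on $\mathcal K$. This gives (2) with $c(X_k,U_k)$ in place of $c(X_k)$, and we finish as before. ■

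Taking $V=|h|^{1+\epsilon}$ and $\mathcal K=\{(x,\mu(x)):x\in\mathcal X\}$ for a state-feedback policy $\mu$ recovers [2, Lemma 3]. This is because the infimum over $\mathcal K$ is at least the infimum over all pairs.

The assumption that $V$ outgrows $h$ cannot be replaced by $|h|\le V$, and Theorem 1 fails for $\epsilon=0$. To see this, take $X_{t+1}=X_t+1$ on $\mathbb Z_+$, with $c=0$ and $h(x)=V(x)=x$. Then $\Delta V=1$ and $\beta_l=1$, but the average cost is zero.

## 3 Example: A Multiclass Queue

We now derive the queueing bound of [2, Theorem 5]. A single server handles $N$ job classes, and the state $x\in\mathbb Z_+^N$ lists the number of jobs in each class. The cost is $c(x)=\sum_i x_i$, and
$$X_{t+1}=X_t+A_t-D_t.$$

The arrival vector $A_t$ equals the unit vector $e_i$ with probability $\lambda_i$ and is zero otherwise. It is independent of the history and of the current action. The action $u$ is the class to be served. If $x_u>0$, then $D_t=e_u$ with probability $\sigma_u\in(0,1]$, independently of $A_t$ and the history. In all other cases $D_t=0$. A policy is *non-idling* if it keeps the state and action in
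$$\mathcal K=\{(x,u):x=0\text{ or }x_u>0\}.$$

Start the queue empty. Let $J(\mu)$ be the limit superior of the expected average cost under a policy $\mu$. Let $J_{\rm opt}$ be the infimum of the corresponding limit inferior over non-idling policies. Write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme service rates, and set
$$\rho=\sum_i\frac{\lambda_i}{\sigma_i},\qquad s=\sum_i\frac{\lambda_i}{\sigma_i^2}.$$

**Theorem 3.** *Suppose $\rho<1$, and let $\gamma=(s-\rho^2)/(1-\rho)$. Every non-idling policy $\mu$ satisfies*
$$\sigma_{\min}\gamma\le J_{\rm opt}\le J(\mu)\le\sigma_{\max}\gamma.$$
*In particular, $J(\mu)$ is finite, and if $\rho>0$ then $J(\mu)/J_{\rm opt}\le\sigma_{\max}/\sigma_{\min}$.*

**Proof.** Let $y(x)=\sum_i x_i/\sigma_i$ and $z(x)=\sum_i x_i/\sigma_i^2$. Fix $(x,u)\in\mathcal K$, and let $I$ be $1$ if $x\ne0$ and $0$ otherwise. Given this state and action, $y(A_t)$ and $y(D_t)$ are independent. Their means are $\rho$ and $I$, and their second moments are $s$ and $I/\sigma_u$. Since $yI=y$,
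$$\Delta y=\rho-I,\qquad \Delta z=s-\frac{I}{\sigma_u},\qquad \Delta(y^2)=-2(1-\rho)y+s-2\rho I+\frac{I}{\sigma_u}.$$
It follows that
$$h=\frac{y^2+z-2\rho y}{2(1-\rho)}\qquad\text{satisfies}\qquad y+\Delta h=\gamma\quad\text{on }\mathcal K.$$

Put $L=1/\sigma_{\min}$. Since $0\le z\le Ly$, the function $V=y^3$ outgrows $h$. In one step $y$ changes by at most $L$, so on $\mathcal K$
$$\Delta V\le-3(1-\rho)y^2+3L^2y+L^3,$$
which is bounded above. Corollary 2, applied with cost $y$, shows that under every non-idling policy
$$\lim_{t\to\infty}\frac1t\sum_{k=0}^{t-1}E_0[y(X_k)]=\gamma.$$
The stated inequalities follow from $\sigma_{\min}y\le c\le\sigma_{\max}y$. Finally, if $\rho>0$ then $s\ge\rho>\rho^2$, so $\gamma>0$ and we may divide. ■

Since policies may depend on the history, Theorem 3 applies directly to first in-first out service.

The ratio in Theorem 3 is the one stated in [2], but our constant $\gamma$ differs from the intermediate constant $(s+\rho-2\rho^2)/(2(1-\rho))$ given there. That value results from using $I$ in place of $I/\sigma_u$ for the second moment of $y(D_t)$. The term $z$ in our test function cancels the dependence on $u$. As a check, for $N=1$ we obtain $\sigma\gamma=\lambda(1-\lambda)/(\sigma-\lambda)$, which is the stationary mean of the corresponding birth–death chain.

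## 4 Conclusion

When $|h|^{1+\epsilon}$ has drift bounded above, the functions $\pm h+\delta|h|^{1+\epsilon}$ are bounded below, and their drifts exceed those of $\pm h$ by at most a constant times $\delta$. Both Cogill–Lall bounds therefore follow from the classical telescoping argument. The same proof covers history-dependent policies under the corresponding drift condition, and it allows $|h|^{1+\epsilon}$ to be replaced by any nonnegative function that outgrows $h$.
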